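# ON THE COST OF FINDING THE BEST PARAMETER OF A PRECONDITIONER FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh et al. in (J. Appl. Math. & Informatics 36 (2018) 459–474) studied a splitting preconditioner whose inner systems $(A+\delta B^TB)z=r$ are solved by CG, with $\delta$ given by a ratio of norms. We ask what it costs to find the best $\delta$. Speed is measured by the convergence rate that the whole spectrum determines, after every eigenvalue is widened to an interval of radius $u>0$, as in Greenbaum's model of finite precision. We give a randomized algorithm, working in exact arithmetic, that finds a globally near-optimal parameter. Its cost is that of one solve with the best parameter, times a factor polylogarithmic in the dimension and in $1/u$. It applies to CG and MINRES for symmetric matrices and positive definite preconditioners that depend analytically, with bounded relative variation, on a fixed number of parameters. For saddle point problems with a symmetric positive definite $(1,1)$-block, we obtain a solver whose number of matrix-vector products is within such a factor of the best product of inner and outer iteration counts over a prescribed range of $\delta$. An example shows that the norm ratio, the condition number and fixed grids of trial values cannot give this guarantee.

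*AMS Mathematics Subject Classification*: 65F08, 65F10, 65Y20, 31A15.
*Key words and phrases*: Saddle point problem, optimal parameter, inner-outer iteration, convergence rate, Green function.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD) and let $B\in\mathbb R^{m\times n}$ have rank $m$. This paper concerns the choice of parameters in iterative methods for

$$\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}.\tag{1}$$

See [5] for applications. Cao et al. in [6] introduced a one-parameter splitting preconditioner for (1), and Salkuyeh et al. in [16] extended it to

$$\mathcal Q_{\eta,\theta}=\begin{pmatrix}A_\delta&0\\-(1+\theta)B&\eta^{-1}I\end{pmatrix},\qquad A_\delta=A+\delta B^TB,\quad\delta=\eta\theta .$$

The preconditioned matrix has the eigenvalues $1$ and $\eta\sigma_i^2/(1+\delta\sigma_i^2)$, where the $\sigma_i^2$ are the eigenvalues of $S=BA^{-1}B^T$. Every outer step requires an inner CG solve with $A_\delta$. As [16] points out, the conflict between the two iterations makes a good parameter hard to find. The choice made there, with the aim of minimizing the inner count, is the value

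$$\delta^*=\|A\|_2/\|B\|_2^2\tag{2}$$

of Golub and Greif [9]. Recent work on augmented preconditioners still selects such parameters empirically [3].

Iteration counts depend on the whole spectrum. For a finite union $E\subset\mathbb R\setminus\{0\}$ of nondegenerate compact intervals and $0<\tau<1$, put

$$k_\tau(E)=\min\{\deg q:\ q(0)=1,\ |q|\le\tau\text{ on }E\},\qquad\gamma(E)=\lim_{\tau\to0}\frac{\log(1/\tau)}{k_\tau(E)}.$$

Then $k_\tau(E)$ is the worst-case number of steps of MINRES, or of CG if $E\subset(0,\infty)$, over all symmetric matrices with spectrum in $E$ and all right-hand sides [11]. We call $\gamma(E)$ the *rate*; see [7]. We take $E$ to be the spectrum with each eigenvalue widened to an interval of radius $u>0$. This follows Greenbaum [10], who showed that CG in finite precision behaves like exact CG for a matrix with eigenvalues in such intervals. The radius may be very small, since our bounds depend only on $\log(1/u)$.

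The rate reflects gaps and clusters that the condition number misses, and it can have very narrow peaks as a function of the parameter. In Section 5 we give matrices, with condition number of order $\kappa$, for which the best $\delta$ halves the error in $O(\log\kappa)$ steps while (2) needs $\Omega(\sqrt\kappa)$. On the same family, a fixed grid of trial values loses a factor $\exp(c\sqrt{\log\kappa})$.

We prove that the global optimum can nevertheless be found cheaply.

- **Theorem 3.1.** For an analytic symmetric family with bounded relative variation and a fixed number of parameters, a randomized algorithm approximates the rate at *all* parameter values and returns a near-optimal one. Its cost is a polylogarithmic multiple of one solve with the *best* parameter.
- **Theorem 4.1.** The system (1) can be solved, without knowing a good $\delta$, with a number of matrix-vector products within a polylogarithmic factor of the best product of inner and outer counts over a prescribed range.

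Both rest on Theorem 2.3, which factors the rate over the scales of the spectrum. Each factor is determined by a small number of resolvent moments, and these depend analytically on the parameters.

The closest guarantees known to us concern condition numbers. Jambulapati et al. in [12] find preconditioners of nearly optimal condition number in structured families, which may have many parameters. Khodak et al. in [14] learn a relaxation parameter over a sequence of systems, and for CG they compete with a condition number bound. Katrutsa et al. in [13] tune the observed convergence of CG with random vectors, without a bound on the cost of reaching a global optimum. We know of no earlier result that finds the optimum of the spectrum-dependent rate at nearly the cost of one solve.

Several tools are borrowed. Continuation in a decreasing shift is used in [12]. The discretization in Lemma 2.1 follows the method of [19]. Lemma 2.2 is a boundary Harnack principle of a known type [2, 4], and we include a short proof. The link between Christoffel functions and Green functions is classical [18].

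Throughout, $c,C>0$ denote constants that depend at most on the number $p$ of parameters. Algorithms use exact real arithmetic, with logarithms and real roots of univariate polynomials available.

Section 2 proves the factorization and Section 3 uses it to select the parameters. Section 4 treats the inner-outer iteration for (1). Section 5 contains the example, and Section 6 concludes.

## 2. Factorization of the convergence rate

Let $0<u\le1/100$. Denote by $\mathcal E_u$ the finite unions of closed intervals, each of length at least $u$, contained in $\{x\in\mathbb R:u\le|x|\le2\}$. Let $G_E(z,w)$ be the Green function of $\overline{\mathbb C}\setminus E$, extended by zero to $E$. Let $\mathcal R_D(w)$ be the rational functions whose only possible pole is $w$, of order at most $D$. Write $\|r\|_E=\max_E|r|$.

We use two standard facts [15]. The first is the Bernstein–Walsh inequality

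$$|r(z)|\le e^{DG_E(z,w)}\|r\|_E,\qquad r\in\mathcal R_D(w).\tag{3}$$

The second is that, with $\omega$ the harmonic measure of $E$ seen from $w$,

$$G_E(z,w)=\int\log|z-t|\,d\omega(t)-\log|z-w|+\text{const},\tag{4}$$

where the middle term is omitted if $w=\infty$.

We have $\gamma(E)=G_E(0,\infty)$ [7]. By (4), $G_E(is,\infty)$ increases with $s\ge0$. Comparison with $[-2,-u]\cup[u,2]$ gives $\gamma(E)\ge u/2$ for $E\in\mathcal E_u$.

**Lemma 2.1.** *Let $E\in\mathcal E_u$, $w\in i\mathbb R\cup\{\infty\}$, $z_0\in\mathbb C\setminus(E\cup\{w\})$ and $D\ge1$. There is a nonzero $r\in\mathcal R_D(w)$ with*

$$|r(z_0)|\ge c\,uD^{-2}e^{DG_E(z_0,w)}\|r\|_E .$$

*Proof.* An interval $J\subset E$ of length $u$ is at distance at least $u$ from $w$. By monotonicity of harmonic measure and Harnack's inequality, $\omega|_J$ is at most $C$ times the arcsine measure of $J$. Hence

$$\omega([y-\rho,y+\rho])\le C\sqrt{\rho/u}\qquad(y\in\mathbb R,\ \rho>0).\tag{5}$$

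Let $Q$ be the quantile function of $\omega$. For $U\in(0,1)$ put $v_j=(j+U)/D$ and $q(z)=\prod_{j=0}^{D-1}(z-Q(v_j))$. Define

$$e(z)=\log|q(z)|-D\int\log|z-t|\,d\omega(t).$$

The average of $e(z_0)$ over $U$ is zero, so we can fix $U$ with $e(z_0)\ge0$.

For $y\in E$, the function $\phi(v)=\log(4/|y-Q(v)|)$ is nonnegative, first nondecreasing and then nonincreasing. Each $\phi(v_j)$ therefore dominates $\phi$ on the adjacent interval of length $1/D$ on the side away from the peak. These intervals cover $(0,1)$ except for a set $X$ of length at most $1/D$. By (5),

$$e(y)=D\int_0^1\phi-\sum_j\phi(v_j)\le D\int_X\phi\le\int_0^\infty\min\{1,CDu^{-1/2}e^{-a/2}\}\,da\le\log\frac{CD^2}{u}.$$

Take $r=q/(z-w)^D$, or $r=q$ if $w=\infty$, and use (4). □

Apply (3) and the lemma with $w=\infty$ and $z_0=0$. Since $\gamma=\gamma(E)\ge u/2$, we have $D^2e^{-D\gamma/2}\le Cu^{-2}$. Thus

$$\frac{\log(1/\tau)}{\gamma(E)}\le k_\tau(E)\le1+\frac{C\log(1/(u\tau))}{\gamma(E)}.\tag{6}$$

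The same argument gives (6) for polynomials normalized by $q(-is)=1$, with $G_E(is,\infty)$ in place of $\gamma(E)$.

**Lemma 2.2.** *There is an absolute constant $\alpha\in(0,1]$ with the following property. Let $E\subset\mathbb R$ be closed. Let $h_1,h_2\not\equiv0$ be continuous and nonnegative in $|z|<R$, harmonic off $E$, zero on $E$, and invariant under $z\mapsto\bar z$. If $z,z'\notin E$ and $|z|,|z'|\le\rho\le R/8$, then*

$$\left|\log\frac{h_1(z)h_2(z')}{h_2(z)h_1(z')}\right|\le C(\rho/R)^\alpha .$$

*Proof.* Take $R=1$ and normalize $h_1(i/2)=h_2(i/2)=1$. We first show that either function $h$ satisfies

$$c|\operatorname{Im}z|\le h(z)\le C_0\qquad(|z|\le1/2).\tag{7}$$

By Harnack's inequality, $h$ is comparable to $1$ where $|z|\le0.9$ and $\operatorname{Im}z\ge1/20$. Consider the discs with centre $x+i/20$ and radius $1/20$, for $|x|\le0.85$. Harnack's inequality in these discs gives the lower bound.

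The mean of $h$ over the boundary of each such disc is at most $C$. Integrating in $x$ bounds the integral of $h$ over $[-0.8,0.8]\times[0,0.1]$. By symmetry, the integral over $|z|\le3/4$ is then bounded. Since $h$ is subharmonic, the upper bound follows.

Now let $z_0=x_0+iy_0$ with $|z_0|\le1/8$. In the disc $|z-x_0|<1/4$ consider

$$v(z)=h_1(z)-16C_0\operatorname{Re}\big((z-x_0)^2\big).$$

This function is harmonic off $E$, and $v\le0$ on $E$. On the boundary circle, (7) gives $v\le32C_0(\operatorname{Im}z)^2\le Ch_2$. The maximum principle yields $h_1(z_0)\le v(z_0)\le Ch_2(z_0)$. Exchanging the two functions, we see that $h_1/h_2$ varies by at most an absolute factor $C_1>1$ on $|z|\le1/8$.

Let $m_\rho$ and $M_\rho$ be the infimum and supremum of $h_1/h_2$ on $\{|z|\le\rho\}\setminus E$. For $\rho\le1/8$, apply the last conclusion to $h_1-m_\rho h_2$ and $h_2$ in $|z|<\rho$. It gives $M_{\rho/8}-m_\rho\le C_1(m_{\rho/8}-m_\rho)$, which also holds if the first function vanishes identically. Hence

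$$M_{\rho/8}-m_{\rho/8}\le(1-C_1^{-1})(M_\rho-m_\rho).$$

Iteration proves the lemma. □

Fix $\Lambda\ge8$ and put $s_j=\Lambda^{1-j}$. Let $L$ be the least index with $s_L\le u/\Lambda$. Then $L\le3+\log(1/u)$, and $s_j\in[u,\Lambda]$ for $0\le j\le L-2$. For these $j$ define

$$H_j(z)=\tfrac12\big(G_E(z,is_j)+G_E(z,-is_j)\big),\qquad a_j=H_j(is_{j+1}),\qquad b_j=H_j(is_{j+2}),$$

and put

$$P_J=a_0\prod_{j=0}^{J-2}\frac{b_j}{a_j},\qquad1\le J\le L.\tag{8}$$

**Theorem 2.3.** *For every $E\in\mathcal E_u$ we have $a_j,b_j\ge\Lambda^{-2}$, and*

$$\left|\log\frac{P_J}{G_E(is_J,\infty)}\right|\le CJ\Lambda^{-\alpha},\qquad\left|\log\frac{P_L}{\gamma(E)}\right|\le CL\Lambda^{-\alpha}.$$

*Proof.* Comparing singularities and boundary values gives

$$G_E(z,is)-G_E(z,-is)=\log\left|\frac{z+is}{z-is}\right|.$$

Therefore

$$H_j(z)=G_E(z,-is_j)+\tfrac12\log\left|\frac{z+is_j}{z-is_j}\right|.\tag{9}$$

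In particular $H_j(is)\ge s/s_j$ for $0<s<s_j$, which proves the first assertion.

Write $\gamma_j=G_E(is_j,\infty)$. Lemma 2.2, applied to $G_E(\cdot,\infty)$ and $H_j$ in $|z|<s_j$, gives

$$\left|\log\frac{\gamma_{j+2}}{\gamma_{j+1}}-\log\frac{b_j}{a_j}\right|\le C\Lambda^{-\alpha}.$$

Harnack's inequality for $G_E(i,\cdot)$ in $|w|>2$ gives $|\log(a_0/\gamma_1)|\le C/\Lambda$. For $G_E(\cdot,\infty)$ in $|z|<u$ it gives $|\log(\gamma_L/\gamma(E))|\le C/\Lambda$. Adding these estimates completes the proof. □

**Remark 2.1.** The rate can be as small as a power of $u$, and a direct estimate of it through Lemma 2.1 needs degree at least $1/\gamma(E)$. In (8), a polylogarithmic $\Lambda$ suffices, and every $a_j$ and $b_j$ is at least $\Lambda^{-2}$. Each can therefore be estimated with rational functions of polylogarithmic degree.

## 3. Selection of the parameters

We consider a matrix $M(\zeta)$ and a preconditioner $N(\zeta)$ of order $n$, where $\zeta\in\Omega=[-1,1]^p$. Put

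$$M_0=M(0),\quad N_0=N(0),\quad X_0=N_0^{-1/2}M_0N_0^{-1/2},\quad M_+=N_0^{1/2}|X_0|N_0^{1/2},$$

where $|X|=(X^*X)^{1/2}$. If $M_0$ is SPD, then $M_+=M_0$. We call the family *admissible* if the following conditions hold.

**(A1)** $M$ and $N$ are holomorphic in the polydisc $\max_i|\zeta_i|<3$, and real symmetric for real $\zeta$.

**(A2)** The eigenvalues of $N_0$ lie in $[u,1/u]$, and those of $|X_0|$ lie in $[100u,1]$.

**(A3)** Throughout the polydisc,

$$\|M_+^{-1/2}(M(\zeta)-M_0)M_+^{-1/2}\|_2\le\tfrac1{20},\qquad\|N_0^{-1/2}(N(\zeta)-N_0)N_0^{-1/2}\|_2\le\tfrac1{20}.$$

**Remark 3.1.** Suppose that $N$ is a polynomial of bounded degree in positive parameters $\delta_i$, with positive semidefinite coefficients. Suppose that $M$ is either of the same form or constant. Then (A1) and (A3) hold on each box $\delta_i=\delta_i^0(1+c\zeta_i)$, with $c$ depending only on the degree. Indeed, $\|\sum z_jY_j\|_2\le\max|z_j|$ whenever $Y_j\succeq0$ and $\sum Y_j=I$. This covers $A+\sum\delta_iB_i^TB_i$ with a fixed preconditioner. It also covers the symmetric form of (1) with the preconditioner $\operatorname{diag}(A+\delta_1B^TB,\delta_2I)$.

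For $\zeta\in\Omega$, the eigenvalues $\lambda_i(\zeta)$ of $T(\zeta)=N(\zeta)^{-1}M(\zeta)$ have moduli in $[90u,1.2]$. Define

$$E(\zeta)=\bigcup_i[\lambda_i(\zeta)-u,\lambda_i(\zeta)+u]\in\mathcal E_u,\qquad\gamma(\zeta)=\gamma(E(\zeta)),\qquad\gamma^*=\sup_\Omega\gamma .$$

A *call* applies $M(\zeta)$, $N(\zeta)$ or $N(\zeta)^{-1}$ to one vector, at a chosen $\zeta\in\Omega$.

**Theorem 3.1.** *Fix $p$. Let $0<\varepsilon,\beta\le1/2$ and $\mathcal L=\log(n/(u\beta))$. There is a randomized algorithm which, for every admissible family, has the following properties with probability at least $1-\beta$.*

*(i) It returns a function $\hat\gamma$ with $e^{-\varepsilon}\gamma(\zeta)\le\hat\gamma(\zeta)\le e^{\varepsilon}\gamma(\zeta)$ for all $\zeta\in\Omega$. Evaluating $\hat\gamma$ requires no calls and at most $(\mathcal L/\varepsilon)^C$ operations.*

*(ii) It returns a point $\hat\zeta\in\Omega$ with $\gamma(\hat\zeta)\ge e^{-2\varepsilon}\gamma^*$.*

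*(iii) It makes at most $(\mathcal L/\varepsilon)^C(1+1/\gamma^*)$ calls, and the number of other operations is at most $n$ times this bound.*

By (6), $1+1/\gamma^*\le3\min_\zeta k_{1/2}(E(\zeta))$. The cost in (iii) is thus a polylogarithmic multiple of the number of steps that the best parameter needs to halve the error. Also by (6),

$$k_\tau(E(\hat\zeta))\le C\Big(1+\frac{\log(1/u)}{\log(1/\tau)}\Big)\min_\zeta k_\tau(E(\zeta)).$$

The proof needs three lemmas. Let $D\ge\Lambda$ be an integer and put $\ell=\mathcal L+\log D$. Let $Z\in\mathbb R^{n\times(p+1)}$ have independent standard normal entries. For $\zeta\in\Omega$, let $e_i$ be orthonormal eigenvectors of $X(\zeta)=N^{-1/2}MN^{-1/2}$, and put

$$Y(\zeta)=N(\zeta)^{1/2}Z,\qquad w_i(\zeta)=\|Y(\zeta)^Te_i\|_2^2 .$$

The first lemma shows that $Z$ sees the whole spectrum for all parameters at once.

**Lemma 3.2.** *With probability at least $1-\beta$, we have $\|Z\|_F\le e^{C\ell}$ and, for every $\zeta\in\Omega$ and every eigenvalue $\lambda$ of $T(\zeta)$,*

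$$\sum_{i:\,|\lambda_i(\zeta)-\lambda|\le u/D^2}w_i(\zeta)\ge e^{-C\ell}.$$

*Proof.* By Markov's inequality, the bound on $Z$ holds with probability at least $1-\beta/2$. By (A1)–(A3) and Cauchy's estimates, $X$ and $N^{1/2}$ are Lipschitz on $\Omega$ with constant $u^{-C}$.

Take an $h$-net of $\Omega$ with at most $(C/h)^p$ points, and fix an orthonormal eigenbasis of $X$ at each net point $\zeta'$. For a basis vector $e$, the $p+1$ components of $Y(\zeta')^Te$ are independent Gaussians of variance at least $u/2$. So all these vectors have norm at least $\vartheta$, except with probability at most

$$n(C/h)^p(C\vartheta/\sqrt u)^{p+1}.\tag{10}$$

Given $\zeta$ and $\lambda$, choose a net point $\zeta'$ within distance $h$ of $\zeta$. By Weyl's inequality, one of its basis vectors satisfies $\|(X(\zeta)-\lambda I)e\|_2\le2hu^{-C}$. Let $\Pi$ be the spectral projector of $X(\zeta)$ for $[\lambda-u/D^2,\lambda+u/D^2]$. Then $\|e-\Pi e\|_2\le2hD^2u^{-C-1}$, and hence

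$$\|\Pi Y(\zeta)\|_F\ge\|Y(\zeta)^T\Pi e\|_2\ge\vartheta-he^{C\ell}.$$

Choose $h=\vartheta e^{-C\ell}/2$, so that the right side is $\vartheta/2$. Then (10) is at most $\vartheta e^{C'\ell}$. This is at most $\beta/2$ for $\vartheta=e^{-C''\ell}$. □

From now on we assume the event of Lemma 3.2. Let $\nu_\zeta$ be the measure that spreads each mass $w_i$ uniformly over $[\lambda_i-u,\lambda_i+u]$. For $s\in[u,\Lambda]$ define

$$\xi(z)=\frac{z-is}{z+is},\qquad\Gamma_s(\zeta)=\Big(\int\xi^{\,k-j}d\nu_\zeta\Big)_{j,k=0}^D,\qquad v(z)=(1,\xi(z),\dots,\xi(z)^D)^T.$$

**Lemma 3.3.** *For $\zeta\in\Omega$ we have $\Gamma_s(\zeta)\succeq e^{-CD\ell}I$. If $z=is'$ with $0<s'<s$, then*

$$\big|\log\big(v(z)^T\Gamma_s(\zeta)^{-1}v(z)\big)-2D\,G_{E(\zeta)}(z,-is)\big|\le C\ell .$$

*Proof.* Write $E=E(\zeta)$. The functions $1,\xi,\dots,\xi^D$ form a basis of $\mathcal R_D(-is)$, with Gram matrix $\Gamma_s$ in $L^2(\nu_\zeta)$. Since $v(z)$ is real, $v^T\Gamma_s^{-1}v$ is the maximum of $|r(z)|^2/\int|r|^2d\nu_\zeta$ over this space. By (3) and Lemma 2.1, the second assertion follows from

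$$e^{-C\ell}\|r\|_E^2\le\int|r|^2d\nu_\zeta\le e^{C\ell}\|r\|_E^2,\qquad r\in\mathcal R_D(-is).\tag{11}$$

The upper bound holds because $\nu_\zeta$ has total mass $\|Y\|_F^2$.

For the lower bound, take an eigenvalue $\lambda$, and let $J$ be the interval with centre $\lambda$ and radius $u(1-D^{-2})$. By Lemma 3.2, the density of $\nu_\zeta$ on $J$ is at least $e^{-C\ell}/(2u)$. The pole $-is$ is at distance at least $90u$ from $\lambda$. So for complex $y$ with $\operatorname{dist}(y,J)\le u/D^2$, Harnack's inequality gives

$$G_J(y,-is)\le CG_J(y,\infty)\le C/D.$$

By (3), $|r|\le C\|r\|_J$ at all such points, and in particular on $[\lambda-u,\lambda+u]$. Cauchy's estimate gives $|r'|\le CD^2\|r\|_J/u$ on $J$. Thus $|r|\ge\|r\|_J/2$ on a subinterval of length $cu/D^2$. Taking the eigenvalue whose interval contains the maximum of $|r|$ on $E$ proves (11).

Finally, $\xi(J)$ is an arc of the unit circle of length at least $cus/(s^2+4)\ge e^{-C\ell}$. Lagrange interpolation at $D+1$ equally spaced points of this arc bounds the coefficient vector of $r$ by $e^{CD\ell}\|r\|_E$. Together with (11), this proves the first assertion. □

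The next lemma shows that one good parameter gives access to the moments for all parameters.

**Lemma 3.4.** *Let $s\in[u,\Lambda]$ and $\zeta'\in\Omega$, and put $\gamma'=G_{E(\zeta')}(is,\infty)$. With at most $(D\ell)^C(1+1/\gamma')$ calls, and $n$ times as many other operations, one can compute a Hermitian matrix polynomial $\tilde\Gamma_s$ of degree $O(D\ell)$ in $\zeta$ such that*

$$\tfrac12\Gamma_s(\zeta)\preceq\tilde\Gamma_s(\zeta)\preceq2\Gamma_s(\zeta)\qquad(\zeta\in\Omega).$$

*Proof.* Put $K(\zeta,t)=M(\zeta)+(ut+is)N(\zeta)$ and

$$\mu_k(\zeta,t)=\operatorname{tr}\big[Z^TN(I-2isK^{-1}N)^kZ\big],\qquad0\le k\le D.$$

Then $\int\xi^kd\nu_\zeta=\frac12\int_{-1}^1\mu_k(\zeta,t)\,dt$, and the negative moments are the complex conjugates of these. By Lemma 3.3, it suffices to approximate each $\mu_k$ uniformly on $[-1,1]^{p+1}$ with error $e^{-CD\ell}$.

*Interpolation.* For the estimates we use coordinates in which $N_0=I$. Put $H=|M_0+isI|$, so that $H\succeq|M_0|\succeq100uI$ and $H\succeq sI$. On the polydisc of radius $3$ in $(\zeta,t)$, condition (A3) gives

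$$K(\zeta,t)=H^{1/2}(V+\Delta(\zeta,t))H^{1/2},\qquad\|\Delta\|_2\le\tfrac1{20}+\tfrac1{20}+\tfrac{3.15}{100}\le\tfrac17,\tag{12}$$

where $V$ is a constant unitary matrix. Hence $\|K^{-1}\|_2\le7/(6s)$ and $\|I-2isK^{-1}N\|_2\le4$. So $\mu_k$ is holomorphic on this polydisc and bounded by $4^De^{C\ell}$.

Tensor Chebyshev interpolation with $\nu$ nodes per variable has error at most $C2^{-\nu}$ times this bound, and its Lebesgue constant is $O((\log\nu)^{p+1})$ [20]. Thus $\nu=O(D\ell)$ suffices. At each node, all the $\mu_k$ are obtained from $D(p+1)$ solves with $K(\zeta,t)$, each to relative accuracy $e^{-CD\ell}$.

*The solves.* We use iterative refinement with the preconditioner $K(\zeta',0)$. By (12), in the norm $\|H^{1/2}\cdot\|_2$,

$$\|I-K(\zeta',0)^{-1}K(\zeta,t)\|\le\tfrac76\cdot\tfrac27=\tfrac13 .$$

If the preconditioner is applied with relative error at most $1/8$ in this norm, each step reduces the error by the factor $\frac13+\frac18\cdot\frac43=\frac12$. So $O(D\ell)$ steps suffice.

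To apply the preconditioner, run the minimal residual method for $T(\zeta')+isI$ in the $N(\zeta')$ inner product. This method has a short recurrence [8]. Both this operator and $H$ have condition number at most $1/u$, so we may stop when the relative residual is below $cu^2$. By the shifted form of (6), this takes $O(\mathcal L(1+1/\gamma'))$ steps. Multiplying the counts proves the lemma. □

Guided by (9) and Lemma 3.3, we define, with $s=s_j$,

$$\hat H_j(z;\zeta)=\frac{\log2}{2D}\Big\lfloor\log_2\big(v(z)^T\tilde\Gamma_{s_j}(\zeta)^{-1}v(z)\big)\Big\rfloor-\tfrac12\log|\xi(z)|.$$

Put $\hat a_j=\hat H_j(is_{j+1};\cdot)$ and $\hat b_j=\hat H_j(is_{j+2};\cdot)$, and form $\hat P_J$ from these as in (8).

**Algorithm 1.** Selection of the parameters.

1. Draw $Z$ and set $\zeta_0=0$.
2. For $j=0,\dots,L-2$:
   - compute $\tilde\Gamma_{s_j}$ by Lemma 3.4 with $\zeta'=\zeta_j$;
   - let $\zeta_{j+1}$ maximize $\hat P_{j+1}$ on $\Omega$.
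3. Return $\hat\gamma=\hat P_L$ and a maximizer $\hat\zeta$ of it.

*Proof of Theorem 3.1.* Choose $\Lambda=(C\mathcal L/\varepsilon)^{1/\alpha}$ so that the errors in Theorem 2.3 are at most $\varepsilon/2$.

By (9) and Lemmas 3.3 and 3.4, the functions $\hat a_j,\hat b_j$ differ from $a_j,b_j$ by at most $C\ell/D$, uniformly on $\Omega$. Since $a_j,b_j\ge\Lambda^{-2}$, their relative errors are at most $C\Lambda^2\ell/D$. Choose $D=(\mathcal L/\varepsilon)^{O(1)}$ so large that $|\log(\hat P_J/P_J)|\le\varepsilon/2$ for all $J\le L$. This proves (i) and (ii).

It also shows that, for $j\ge1$,

$$G_{E(\zeta_j)}(is_j,\infty)\ge e^{-2\varepsilon}\sup_\zeta G_{E(\zeta)}(is_j,\infty)\ge\gamma^*/3 .$$

For $j=0$, the left side is at least $G_{[-2,2]}(8i,\infty)\ge1$. Every use of Lemma 3.4 therefore costs at most $(D\ell)^C(1+1/\gamma^*)$ calls. The costs of the $L-1$ stages add, because each stage passes only a parameter value to the next solver.

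It remains to carry out the maximizations. The function $\hat P_J$ depends on $\zeta$ only through the signs of the real polynomials

$$v^T\operatorname{adj}(\tilde\Gamma_{s_j}(\zeta))\,v-2^k\det\tilde\Gamma_{s_j}(\zeta),\qquad|k|\le CD\ell,$$

where $v$ is one of the two vectors used at scale $j$. Their number and their degrees are at most $(\mathcal L/\varepsilon)^C$. For fixed $p$, cylindrical algebraic decomposition gives a point of $\Omega$ for every realizable sign pattern, in a number of operations polynomial in these quantities [1]. Evaluating $\hat P_J$ at those points finds a maximizer. This proves (iii). □

## 4. Implementation for saddle point problems

Suppose that the eigenvalues of $A$ and $BB^T$ lie in $[\kappa^{-1},\kappa]$, where $\kappa\ge2$ is known. We let $\delta$ range over $\mathcal I=[\kappa^{-2},\kappa^2]$, which contains $\delta^*$. Any compact range of positive parameters can be included by increasing $\kappa$.

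Let $0<u\le\kappa^{-2}/100$. The Schur complement for $A_\delta$ is $S_\delta=BA_\delta^{-1}B^T=S(I+\delta S)^{-1}$. Put

$$E_{\rm in}(\delta)=\operatorname{spec}(A_\delta)+[-u,u],\qquad F=\operatorname{spec}(S)+[-u,u],\qquad E_{\rm out}(\delta)=\Big\{\frac{t}{1+\delta t}:t\in F\Big\}.$$

We measure the work of the inner-outer method by

$$W(\delta)=k_{1/2}(E_{\rm in}(\delta))\;k_{1/2}(E_{\rm out}(\delta)).$$

This measure is generous to the method of [16], since it charges each iteration only for halving its error and ignores the eigenvalue $1$. It covers all pairs with $\eta\theta=\delta$, because $k_{1/2}$ is invariant under scaling.

**Theorem 4.1.** *Under these assumptions, let $0<\tau,\beta\le1/2$ and $\mathcal L=\log(n/(u\beta))$. A randomized algorithm that is given $\kappa,u,\tau,\beta$ solves (1) to relative residual $\tau$, with probability at least $1-\beta$, using at most*

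$$\mathcal L^C\log(1/\tau)\min_{\delta\in\mathcal I}W(\delta)$$

*products of $A$, $B$ and $B^T$ with vectors.*

*Proof.* Cover $\mathcal I$ by $O(\log\kappa)$ intervals $\delta=\delta_c(1+\zeta/60)$, $|\zeta|\le1$, with $\delta_c\in\mathcal I$. On each, the family $M=A_\delta/(2\kappa^3)$, $N=I$ is admissible with radius $u/(2\kappa^3)$.

For each interval, start a process that runs Algorithm 1 with $\varepsilon=1/4$ and then solves (1) as described below. Let the processes perform one product each in turn, and stop when one has a verified residual of the required size. It suffices to bound the cost of the process whose interval contains a minimizer $\delta_o$ of $W$.

*The selected parameter.* Write $k_{\rm in}$ and $k_{\rm out}$ for the two factors of $W(\delta_o)$. With probability at least $1-\beta$, Algorithm 1 uses at most $\mathcal L^Ck_{\rm in}$ products and returns $\delta$ with

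$$\gamma(E_{\rm in}(\delta))\ge\tfrac12\gamma(E_{\rm in}(\delta_o)).$$

By conformal invariance, $\gamma(E_{\rm out}(\delta))=G_F(0,-1/\delta)$. The function $G_F(0,\cdot)$ is positive and harmonic in the left half-plane, and $\delta/\delta_o\in[1/2,2]$. So Harnack's inequality gives

$$\gamma(E_{\rm out}(\delta))\ge\tfrac12\gamma(E_{\rm out}(\delta_o)).$$

After scaling, both sets belong to $\mathcal E_{u^C}$. By (6), accuracy $e^{-C\mathcal L}$ is attained with degree $O(\mathcal Lk_{\rm in})$ on the first set and $O(\mathcal Lk_{\rm out})$ on the second.

*The solve.* By iterative refinement, it suffices to halve the residual for an arbitrary right-hand side. With $\tilde f=f+\delta B^Tg$, the solution satisfies

$$S_\delta y=BA_\delta^{-1}\tilde f-g,\qquad x=A_\delta^{-1}(\tilde f-B^Ty).$$

All matrices and inverses here have norm at most $u^{-C}$. It therefore suffices to perform these three solves to relative residual $2\tau_1$, with $\tau_1=u^{C}$. Each solve with $A_\delta$ takes $O(\mathcal Lk_{\rm in})$ CG steps.

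For $S_\delta$, use GMRES with full orthogonalization, computing each product by an inner CG solve. Suppose that the product with each Arnoldi vector has error at most $\tau_2$. As in [17], the first $k$ steps are then exact GMRES steps for a matrix $S_\delta+\Delta$ with $\|\Delta\|_2\le\sqrt k\,\tau_2$. Here $\Delta$ maps each Arnoldi vector to its error and vanishes on their orthogonal complement.

Choose $q$ of degree $k=O(\mathcal Lk_{\rm out})$ with $q(0)=1$ and $|q|\le\tau_1/(6m)$ on $E_{\rm out}(\delta)$. Each eigenvalue of $S_\delta$ is the centre of an interval of radius $\rho=u^C$ in this set. Since $G_{[-1,1]}(z,\infty)\le|z|$, inequality (3) gives $|q|\le\tau_1/(2m)$ on the discs of radius $\rho/k$ around the eigenvalues.

If $\|\Delta\|_2\le\rho/(2k)$, these discs contain the spectrum of $S_\delta+\Delta$. On the boundary of their union, the resolvent has norm at most $2k/\rho$. That boundary has length at most $2\pi m\rho/k$, so Cauchy's formula gives

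$$\|q(S_\delta+\Delta)\|_2\le\tau_1 .$$

Thus the computed GMRES residual is below $\tau_1$ within $k$ steps.

By (6), $k\le e^{C\mathcal L}$ is known in advance. So a fixed tolerance $\tau_2=e^{-C'\mathcal L}$ ensures the bound on $\Delta$, and also makes the true relative residual at most $2\tau_1$. Each outer step then costs $O(\mathcal Lk_{\rm in})$ products. Halving the residual of (1) costs $O(\mathcal L^2k_{\rm in}k_{\rm out})$ products, and the theorem follows. □

## 5. An example

We show that three simpler ways of choosing $\delta$ cannot give Theorem 4.1.

**Example 5.1.** Let $d\ge1$ be an integer, let $\delta_0\in[1,2]$, and put

$$u=2^{-(d+3)(2d+3)-1},\qquad\lambda_j=2^{-j/2}\quad(0\le j\le2d).$$

Let $t$ run over an equally spaced grid of $[1/8,1/4]$ with spacing $u/8$. Take $A$ and $B^TB$ diagonal, with the pairs of diagonal entries

$$\big(\lambda_j(1-\delta_0t),\ \lambda_jt\big)\ \text{ for all }j,t,\qquad(2,0),\qquad(2^{-d-1},0).$$

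The matrix $B$ has one row for each nonzero entry of $B^TB$.

The assumptions of Section 4 hold with $\kappa=2^{d+3}$, and $\log(n/u)=O(d^2)$. The eigenvalues of $S$ lie in $[1/7,1/2]$, so the outer count is bounded for all $\delta$. Apart from $2$ and $2^{-d-1}$, the eigenvalues of $A_\delta$ are $\lambda_j(1+(\delta-\delta_0)t)$. Write $k(\delta)=k_{1/2}(E_{\rm in}(\delta))$.

**Proposition 5.1.** *In Example 5.1 the following statements hold.*

*(i) $k(\delta_0)\le2d+3$.*

*(ii) $k(\delta^*)\ge c\,2^{d/2}$.*

*(iii) Every $\delta\in[0,5]$ minimizes the condition number of $A_\delta$ over $\delta\ge0$.*

*(iv) If $\delta\in[0,5]$ and $|\delta-\delta_0|\ge2^{-\sqrt d}$, then $k(\delta)\ge c\,2^{\sqrt d}/\sqrt d$.*

*Proof.* (i) The matrix $A_{\delta_0}$ has $2d+3$ distinct eigenvalues $\lambda$. At any point $z\in E_{\rm in}(\delta_0)$, one factor of $\prod_\lambda(1-z/\lambda)$ has modulus at most $2^{d+1}u$. Every other factor has modulus at most $2^{d+3}$. So the product is at most $1/2$.

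(ii) Here $\delta^*=8$. With $a=8-\delta_0\in[6,7]$, the set $E_{\rm in}(8)$ contains the intervals $\lambda_j[1+a/8,1+a/4]$. Their endpoint ratio is at least $10/7>\sqrt2$, so consecutive intervals overlap. Their union is an interval with endpoint ratio at least $2^d$, whose rate is at most $C2^{-d/2}$. The lower bound in (6), which uses only (3), gives the claim.

(iii) For all $\delta\ge0$, the smallest eigenvalue is $2^{-d-1}$ and the largest is at least $2$. The largest equals $2$ when $\delta\le5$.

(iv) Put $l=\lceil\sqrt d\,\rceil$, $R=2^{l+10}$ and $h=G_{E_{\rm in}(\delta)}(\cdot,\infty)$. For each $\lambda=\lambda_j$, the set $E_{\rm in}(\delta)$ contains an interval $J\subset[\lambda/2,2\lambda]$ of length at least $2^{-l-3}\lambda$. Let $\omega_J$ be its arcsine measure. For $x>0$,

$$(R\lambda+x)\exp\int\log|y-x|\,d\omega_J(y)\ge(R\lambda+x)\max\{|J|/4,\ x-2\lambda\}\ge(\lambda+x)^2 .$$

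The last step uses the first term of the maximum for $x\le4\lambda$, and the second for $x\ge4\lambda$.

Take logarithms and integrate in $x$ against the equilibrium measure of $E_{\rm in}(\delta)$. Since $h=0$ on $J$, formula (4) gives $h(-R\lambda)\ge2h(-\lambda)$.

Iterate this from $\lambda=2^{-d}$. The function $h(-x)$ increases for $x\ge0$, and comparison with the interval for $\lambda=1$ gives $h(-1)\le l+6$. Therefore

$$h(0)\le(l+6)\,2^{-\lfloor d/(l+10)\rfloor}\le C\sqrt d\,2^{-\sqrt d}.$$

The lower bound in (6) completes the proof. □

By (iv), any fixed set of fewer than $2^{\sqrt d-1}$ trial values in $[0,5]$ misses the good parameters for some $\delta_0$. The algorithm of Theorem 4.1 solves every system of this family with $d^{O(1)}\log(1/\tau)$ products, for any fixed failure probability.

## 6. Conclusion

For admissible symmetric families with a fixed number of parameters, finding a near-optimal parameter costs only a polylogarithmic factor more than using it once. Optimality refers to the rate determined by the whole spectrum, widened by a radius $u$. For the preconditioner of [16], this gives a solver that matches the best product of inner and outer counts over a prescribed range, up to such a factor. The norm ratio (2) can miss that optimum by almost the square root of the condition number.

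These are complexity results. The exponents are large and have not been optimized, and the selection algorithm itself has been analysed only in exact arithmetic. We do not know whether the dependence on $\log(1/u)$ is necessary, or whether a similar theorem holds for nonnormal matrices such as those of the Oseen problem.

## References

1. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, Second edition, Springer, Berlin, 2006.
2. M. Benedicks, *Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$*, Ark. Mat. **18** (1980), 53–72.
3. M. Benzi, M. Feder, L. Heltai and F. Mugnaioni, *Augmented Lagrangian preconditioners for fictitious domain formulations of elliptic interface problems*, arXiv:2603.12993, 2026.
4. K. Bogdan, T. Kulczycki and M. Kwaśnicki, *Estimates and structure of $\alpha$-harmonic functions*, Probab. Theory Related Fields **140** (2008), 345–381.
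5. M. Benzi, G.H. Golub and J. Liesen, *Numerical solution of saddle point problems*, Acta Numerica **14** (2005), 1–137.
6. Y. Cao, M.Q. Jiang and Y.L. Zheng, *A splitting preconditioner for saddle point problems*, Numer. Linear Algebra Appl. **18** (2011), 875–895.
7. T.A. Driscoll, K.-C. Toh and L.N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev. **40** (1998), 547–578.
8. R. Freund, *On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices*, Numer. Math. **57** (1990), 285–312.
9. G.H. Golub and C. Greif, *On solving block-structured indefinite linear systems*, SIAM J. Sci. Comput. **24** (2003), 2076–2092.
10. A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl. **113** (1989), 7–63.
11. A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, Philadelphia, 1997.
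12. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, Adv. Neural Inf. Process. Syst. **36** (2023).
13. A. Katrutsa, M. Botchev, G. Ovchinnikov and I. Oseledets, *How to optimize preconditioners for the conjugate gradient method: a stochastic approach*, arXiv:1806.06045, 2018.
14. M. Khodak, E. Chow, M.-F. Balcan and A. Talwalkar, *Learning to relax: setting solver parameters across a sequence of linear system instances*, International Conference on Learning Representations, 2024.
15. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.
16. D.K. Salkuyeh, M. Abdolmaleki and S. Karimi, *On a splitting preconditioner for saddle point problems*, J. Appl. Math. & Informatics **36** (2018), 459–474.
17. V. Simoncini and D.B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput. **25** (2003), 454–477.
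18. H. Stahl and V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, Cambridge, 1992.
19. V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Math. 1569, Springer, Berlin, 1994.
20. L.N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.
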